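\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Inverse problem for compartmental epidemic models:\\ one death curve identifies the transmission structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Petrica and Popescu proved that five death counts and two case counts determine the parameters of a SIRD model with under-reporting. We solve the underlying inverse problem when the model itself is unknown. We assume mass action transmission of one strain and lasting immunity, and we allow any number of susceptible groups, any contact pattern, and any finite network of latent, infectious and hospital compartments.

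We prove that two such models have the same total death rate on a time interval, however short, if and only if they reduce to the same system of Kermack--McKendrick renewal equations. The reduction only merges groups with identical infection risk and discards groups with no influence on the deaths. No genericity is assumed, either for the parameters or for the initial state. Thus one aggregate curve determines the number of groups that remain, the course of the epidemic in each, the transmission between them, and the distributions of the generation time and of the time to death. Together with the documented cases, it determines the reporting fraction.

We deduce that finitely many counts suffice for models of bounded size, with H\"older stability on compact families. For the SEIRD model, any twelve counts suffice. The main proof combines the final size relations with Ax's method in functional transcendence.
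\end{abstract}

\section{Introduction}

Most of an epidemic is not observed. Many infections are never recorded, the moment of infection is rarely known, and the contacts between age groups or regions are measured only indirectly. Mathematical models are used to infer these quantities from the few curves that are reported. For this to make sense, two epidemics which differ in these quantities must not produce the same reported curve.

\subsection{Death counts and hidden infections}

During the COVID-19 pandemic, deaths were often regarded as the most reliable data. Petrica and Popescu \cite{PP} based an estimation method on them. They use a SIRD model in which an unknown fraction $\alpha$ of the cases is documented, and they fit it on short windows, because the parameters change with public policy. Their theorem states that the deaths on five consecutive days, with the documented infected and recovered on the first day, determine all the parameters. They suggest that the method should extend to other compartmental models.

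A real death curve adds up many subpopulations, and it follows the infections with a delay of unknown distribution. It is conceivable that a small epidemic with one structure has exactly the death curve of a large epidemic with another. In that case the identified parameters would reflect only the choice of the model.

\subsection{The main ideas}

The identifiability of epidemic models has a large literature; see \cite{Cunniffe,Dankwa,Massonis}. Usually a model is fixed, and differential elimination decides the question for generic parameters and initial states \cite{HOPY}. For the SIR and SIRD models one can treat every trajectory, because the system reduces to a scalar first order equation \cite{Baek,PP}. The SEIR model, where the latent and removal rates can be exchanged, is analysed in detail by Campillo-Funollet and Van Yperen \cite{CVY}, who leave the role of the number of observations for future work. Mielke and Christiansen \cite{MC} exhibit a rescaling of the groups of an age-structured model which preserves the observations.

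For networks, reconstruction results such as \cite{Beaufort,KH,Vrabac} use a separate time series from every node. Berry and Sauer \cite{BS} study the recovery of unobserved node trajectories from observed ones. We know of no earlier result that compares models of arbitrary size and structure through a single aggregate curve.

Our main result, Theorem~\ref{t:main}, describes exactly when two compartmental models have the same death curve. The models are of the multi-group type for which final size relations hold, as in \cite{Arino}. Each can be written as a system of renewal equations \cite{KM,CDE}, and we show that the curve determines this system, after an evident reduction.

The proof performs no elimination. We show that the Zariski closure of a single trajectory contains a large family of disease-free equilibria, and we read the identity between the two death curves on that family. The step which produces this family uses the argument with differential forms from Ax's proof of the functional Schanuel conjecture \cite{Ax}; see also \cite{Ros}. Related differential algebra has been used to study algebraic relations among solutions of the planar Lotka--Volterra system \cite{DN}.

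Section~\ref{s:models} introduces the models and states Theorem~\ref{t:main} and its corollaries, which are proved in Appendix 1. Section~\ref{s:data} treats finitely many counts and stability, with proofs in Appendix 2. Section~\ref{s:disc} discusses the hypotheses and the limitations.

\section{The compartmental models and their reduced form}\label{s:models}

The SIRD model is
\[
S'=-\beta SI,\qquad I'=\beta SI-(\gamma_1+\gamma_2)I,\qquad R'=\gamma_1I,\qquad D'=\gamma_2I.
\]
We replace $S$ by $n$ susceptible groups $S_1,\dots,S_n$, and $I$ by a column vector $y$ of $m$ infected compartments. By a \emph{model} we mean the system
\begin{equation}\label{e:model}
\begin{cases}
S_i'=-S_i\,b_iy, & i=1,\dots,n,\\[2pt]
y'=\sum_{j=1}^n\pi_j\,S_j\,b_jy-Vy,\\[2pt]
D'=b_0y,
\end{cases}
\end{equation}
together with initial values $S_i(0)>0$, $y(0)\ge0$ and $D(0)$, where:
\begin{itemize}
\item $b_1,\dots,b_n$ are nonnegative row vectors, and $b_iy$ is the force of infection on group $i$;
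\item $\pi_j$ is a nonnegative column vector, which distributes the new infections of group $j$ among the compartments;
\item $V$ describes progression, travel of the infected, recovery and death; its off-diagonal entries are nonpositive and its eigenvalues have positive real part, so that $e^{-Vt}\ge0$ and $V^{-1}\ge0$;
\item $b_0$ is a nonnegative row vector of death rates.
\end{itemize}
The compartments can be latent, asymptomatic, symptomatic, isolated or hospitalized, with any branching and any cycles among them. We call $D$ the death curve, but it may equally count hospital admissions or reported cases. Everything in \eqref{e:model} is unknown, including $n$, $m$ and the initial state.

Let $s_i(t)=S_i(t)/S_i(0)$ be the probability that a susceptible of group $i$ escapes infection until time $t$. Put $\lambda_i=b_iy$ for $0\le i\le n$, so that $D'=\lambda_0$ and $s_i'=-\lambda_is_i$ for $i\ge1$. We write $(f*g)(t)=\int_0^tf(t-u)g(u)\,du$. Variation of constants gives the renewal equations
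\begin{equation}\label{e:renewal}
\lambda_i=f_i-\sum_{j=1}^nA_{ij}*s_j',\qquad
f_i(t)=b_ie^{-Vt}y(0),\qquad A_{ij}(\tau)=S_j(0)\,b_ie^{-V\tau}\pi_j .
\end{equation}
For $i\ge1$, the kernel $A_{ij}(\tau)$ is the infectivity of group $j$ towards group $i$ at time $\tau$ after infection. The kernel $A_{0j}$ is the weighted density of the time from infection to death. The function $f_i$ is the contribution of those already infected at time $0$.

Two features of a model cannot be seen in $D$: the division of a group into parts with the same infection risk, and the presence of groups which never influence the deaths. We remove them as follows. A \emph{class} is a maximal set of groups with the same nonconstant function $s_j$, which we denote by $s_a$ for the class $a$. If $c$ is a class, and $a$ is a class or the index $0$, put
\begin{equation}\label{e:lump}
f_a=f_i,\qquad A_{ac}=\sum_{j\in c}A_{ij},\qquad\text{where } i\in a\ \ (i=0\text{ if }a=0).
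\end{equation}
Draw an arrow $c\to a$ when $A_{ac}\not\equiv0$, and call a class \emph{visible} if a directed path leads from it to $0$. The \emph{reduced form} of the model is the set of visible classes, with the functions $f_a$ and $A_{ac}$ for $c$ visible and $a$ visible or $0$.

\begin{theorem}\label{t:main}
The functions in \eqref{e:lump} do not depend on the choice of $i\in a$. For any two models, of any sizes, and any $T>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] The death curves differ by a constant on $[0,T]$.
\item[(ii)] The reduced forms coincide, after a relabelling of the visible classes.
\end{enumerate}
In this case, corresponding visible classes have the same function $s_a$ on $[0,\infty)$.
\end{theorem}

The initial state is arbitrary, so $[0,T]$ can be any window of an epidemic on which the coefficients are constant. The proof continues the solution beyond $T$ with these coefficients, but the real epidemic need not follow this continuation.

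\medskip
\noindent The guiding idea: place the two models side by side. The equality of the death rates is an algebraic relation along one trajectory of the joint system, so it holds on the Zariski closure of that trajectory. The conserved quantities behind the final size relations contain logarithms, and for this reason they cannot be constant on an algebraic variety. The closure therefore contains a continuum of other, complex, epidemics with different final sizes. At the end of each of them nobody is infected, and our relation becomes a linear relation between exponentials. Such a relation forces the groups of the two models to match.

\medskip
We give three consequences. Call a model \emph{fully visible} if each group lies in a visible class. The effective reproduction number $\mathcal R(t)$ is the spectral radius of the next generation matrix $(S_i(t)\,b_iV^{-1}\pi_j)_{i,j\ge1}$. For one group, $\phi=b_0V^{-1}\pi_1$ is the infection fatality ratio.

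\begin{corollary}\label{c:epi}
Let two fully visible models have the same death curve on $[0,T]$.
\begin{enumerate}
\item[(a)] They have the same $\mathcal R(t)$ for all $t\ge0$.
\item[(b)] If both have one group, they have the same $S(t)/S(0)$ and $\phi S(0)$. They also have the same kernels $A_{11}$ and $A_{01}$, whose normalizations are the densities of the generation time and of the time to death.
\item[(c)] Normalize the population to $1$, with $D(0)<1$. As in \cite{PP}, let the documented infected and recovered be $C=\alpha(1-\sum_iS_i-D)$, where $\alpha>0$ is unknown. If the two models also have the same $C$ on $[0,T]$, then they have the same $\alpha$ and the same number of susceptibles in each class.
\end{enumerate}
\end{corollary}

Next consider the model on a network of $n$ regions or age groups,
\begin{equation}\label{e:net}
S_i'=-S_i\sum_j\beta_{ij}I_j,\qquad I_i'=S_i\sum_j\beta_{ij}I_j-\gamma_iI_i,\qquad D'=\sum_j\delta_jI_j .
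\end{equation}
If all $\delta_j$ are positive, $D$ is the national total. If only one is positive, $D$ counts the deaths in a single region.

\begin{corollary}\label{c:net}
In \eqref{e:net}, let $\beta\ne0$ be irreducible, $\delta\neq0$ and $I(0)\ne0$. Suppose that $s_1,\dots,s_n$ are distinct, which holds for instance if the initial forces of infection are distinct. Then any model \eqref{e:net} with $\tilde n\le n$ regions and the same death curve on $[0,T]$ has $\tilde n=n$ and, after relabelling,
\[
\tilde s_j=s_j,\qquad\tilde\gamma_j=\gamma_j,\qquad \tilde\beta_{ij}\tilde S_j(0)=\beta_{ij}S_j(0),\qquad \tilde\delta_j\tilde S_j(0)=\delta_jS_j(0).
\]
\end{corollary}

Thus the deaths in one region determine the entire weighted network, up to the rescaling of the groups described in \cite{MC}.

Finally, the Erlang model \cite{CDE} has one group, $p\ge0$ successive latent stages of rate $\sigma$, and $q\ge1$ successive infectious stages of rate $\gamma$ and transmission rate $\beta$. Death occurs with probability $\phi$ on leaving the last stage. We assume $\sigma,\gamma,\beta,\phi>0$ and $y(0)\ne0$. The case $p=q=1$ is the SEIRD model.

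\begin{corollary}\label{c:erlang}
Among all Erlang models, the death curve on $[0,T]$ determines $p$, $q$, $\phi S(0)$ and $\beta S(0)/\gamma$. It also determines $\gamma$ and, if $p\ge1$, $\sigma$, except that for $p=q=1$ it determines these two rates up to order.
\end{corollary}

\section{The Data and the Recovery Map}\label{s:data}

\subsection{Data}

In practice only finitely many counts are available, so we now bound the size of the model. A \emph{family} is a polynomial map from $\R^r$ to the coefficients and initial values of \eqref{e:model}, together with a set $\Theta\subset\R^r$ on which this map gives a model. All models with at most $n$ groups and $m$ compartments fit in one family, since we can add empty compartments and groups which are never infected.

We call a set of times \emph{determining} if, for $\theta,\theta'\in\Theta$, the equality $D_\theta=D_{\theta'}$ at these times implies $D_\theta\equiv D_{\theta'}$. By Theorem~\ref{t:main}, the counts at such times determine the reduced form. A model has \emph{real spectrum} if all eigenvalues of $\sum_jS_j(\infty)\pi_jb_j-V$ are real.

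\begin{theorem}\label{t:finite}
Fix a family and $T>0$.
\begin{enumerate}
\item[(a)] Almost every choice of $2r+1$ times in $(0,T)$ is determining.
\item[(b)] If $\Theta$ is bounded, there is $N$ such that every set of $N$ distinct times in $[0,T]$ is determining.
\item[(c)] If $\Theta$ is bounded and its models have real spectrum, there is $N$ such that the days $0,1,\dots,N$ are determining.
\end{enumerate}
\end{theorem}

Part (a) is an instance of Sontag's theorem \cite{Sontag}, and (b) and (c) rest on classical finiteness theorems of analytic geometry. These tools pass from the counts to the curve, and Theorem~\ref{t:main} passes from the curve to the epidemic.

The spectrum is real for the network model \eqref{e:net} with symmetric $\beta$, because the matrix is then diagonally conjugate to a symmetric one. It stays real if we append non-infectious compartments without cycles, such as hospital stages or reporting delays, because they add a triangular block.

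For the SEIRD model, the Rolle argument of \cite{PP} can be iterated. This gives an explicit number of counts, with no bound on the parameters.

\begin{theorem}\label{t:twelve}
Any twelve distinct times in $[0,\infty)$ are determining for the family of all SEIRD models.
\end{theorem}

\subsection{The recovery map}

The neural networks of \cite{PP} are trained to approximate the map from exact data to parameters, and are then evaluated on real data. One therefore wants this map to have a continuous extension to inexact data.

\begin{corollary}\label{c:holder}
Let $\Theta$ be compact and semialgebraic, and let $t_1,\dots,t_N$ be determining. Let $\psi:\Theta\to\R$ be a continuous subanalytic function which depends only on the reduced form. There are $L>0$ and $0<\varepsilon\le1$ such that
\[
|\psi(\theta)-\psi(\theta')|\le L\max_i|D_\theta(t_i)-D_{\theta'}(t_i)|^{\varepsilon}\qquad(\theta,\theta'\in\Theta).
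\]
Consequently $\psi(\theta)=\Phi(D_\theta(t_1),\dots,D_\theta(t_N))$ for a H\"older continuous function $\Phi$ on $\R^N$.
\end{corollary}

For example, $\psi$ can be the number of further deaths up to a given day or, if the models are fully visible, $\mathcal R(0)$.

\section{Discussion and Conclusions}\label{s:disc}

Within the class \eqref{e:model}, the quantities inferred from an exact death curve do not depend on which fitting model is chosen. The following examples show that the main hypotheses cannot simply be dropped.

\medskip
\noindent\textbf{1. Finitely many compartments.} Suppose that everyone is infectious for exactly $\tau$ days, so that $S'(t)=-\beta S(t)\,(S(t-\tau)-S(t))$. This equation has logistic solutions, a classical fact which we believe goes back to Wilson and Burke \cite{WB}. Indeed, let $u(t)=e^t/(1+e^t)$, $z=1-e^{-\tau}$ and
\[
S(t)=1-z\,u(t+\tau)=\frac{1+e^t}{1+e^{t+\tau}}.
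\]
Then $-S'/S=u(t+\tau)-u(t)$, so the equation holds with $\beta=1/z$. Fix a small $\phi_0>0$, and let a fraction $\phi_0/z$ die at the end of the infectious period. The death curve is $\phi_0u(t)$ for every attack rate $z\in[\phi_0,1)$, while the basic reproduction number $\tau/z$ varies. So Theorem~\ref{t:main} is false for general Kermack--McKendrick kernels.

\medskip
\noindent\textbf{2. Lasting immunity.} In the SIRD model, let the recovered return to $S$, so that $S'=-\beta SI+\gamma_1I$. With $S^*=S-\gamma_1/\beta$ we get $(S^*)'=-\beta S^*I$, $I'=\beta S^*I-\gamma_2I$ and $D'=\gamma_2I$. For fixed $S^*(0)$ the death curve does not depend on $\gamma_1$, but the reproduction number $(\beta S^*+\gamma_1)/(\gamma_1+\gamma_2)$ does.

\medskip
\noindent\textbf{3. Real spectrum for daily data.} Add to any model four non-infectious compartments with $y_k'=\pi y_{k-1}-(1+\pi)y_k$, indices modulo $4$, and add $y_1$ to $D'$. Start them at positive values. Changing these values by a small multiple of $(\pi,1+\pi,-\pi,-1-\pi)$ changes $D$ by the same multiple of $e^{-(1+\pi)t}\sin\pi t$, which vanishes at every integer. So Theorem~\ref{t:finite}(c) needs some hypothesis on the spectrum.

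\medskip
Our results concern uniqueness and qualitative stability. We have no explicit bounds for $N$ in Theorem~\ref{t:finite}(b),(c), or for the constants in Corollary~\ref{c:holder}. The known difficulties of estimation early in an epidemic \cite{Baek} and on large networks \cite{KH} suggest that these constants can be very poor, and we do not claim that a network can be recovered from noisy national data. Models with births, ongoing vaccination or competing strains lie outside \eqref{e:model}, and our proof does not cover them.

\section{Appendix 1}

Here we prove Theorem~\ref{t:main} and Corollaries~\ref{c:epi}--\ref{c:erlang}. Let $B$ be the matrix with rows $b_1,\dots,b_n$, and let $P$ be the matrix with columns $S_j(0)\pi_j$. The model becomes
\begin{equation}\label{e:sy}
s'=-\diag(s)By,\qquad y'=J(s)y,\qquad J(s)=P\diag(s)B-V,
\end{equation}
with $s(0)=\one$ and $y(0)=y_0$. We call this particular solution \emph{the trajectory}. Put $Y(t)=\int_0^ty$ and $x=BY$, so that $s=e^{-x}$. Exponentials and logarithms of vectors are taken coordinatewise. Since $y'=-Ps'-Vy$, we have
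\begin{equation}\label{e:balance}
y+VY=y_0+P(\one-s).
\end{equation}
The first lemma collects standard facts about the end of an epidemic.

\begin{lemma}\label{l:end}
The trajectory exists for all $t\ge0$ and converges to a point $z_\infty=(s_\infty,0)$, where $s_\infty$ has positive entries. If no coordinate of $y$ vanishes identically, then all eigenvalues of $J_\infty=J(s_\infty)$ have negative real part.
\end{lemma}

\begin{proof}
While the solution exists, $s=e^{-x}>0$, so the off-diagonal entries of $J(s)$ are nonnegative. Hence $y\ge0$ and $s$ is nonincreasing. Thus $y$ solves a linear equation with bounded coefficients, and the solution is global. By \eqref{e:balance}, $Y\le V^{-1}(y_0+P\one)$. So $Y$ increases to a finite limit $Y_\infty$, and $s$ decreases to $s_\infty=e^{-BY_\infty}>0$. By \eqref{e:balance} again, $y$ has a limit, which is $0$ because $y$ is integrable.

Since $y_k'\ge-V_{kk}y_k$, a coordinate which is positive once remains positive. Under the last hypothesis, all entries of $y(t_0)$ are therefore positive for some $t_0$. As $J(s(t))\ge J_\infty$ entrywise and $e^{tJ_\infty}\ge0$, variation of constants gives
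\[
0\le e^{tJ_\infty}y(t_0)\le y(t_0+t)\longrightarrow0 .
\]
Hence $e^{tJ_\infty}\to0$.
\end{proof}

The functions $x_i$ may satisfy linear relations with integer coefficients. To record them, put
\[
\Lambda=\{\nu\in\Z^n:\ \nu\cdot x(t)\equiv0\},\qquad W=\{\xi\in\C^n:\ \nu\cdot\xi=0\text{ for all }\nu\in\Lambda\}.
\]
The following proposition is the central step.

\begin{proposition}\label{p:closure}
If a polynomial $F\in\C[s,y]$ vanishes along the trajectory, then $F(e^\xi,0)=0$ for every $\xi\in W$.
\end{proposition}

\begin{proof}
Delete the compartments which are identically empty, and set the corresponding variables to zero in $F$. A principal submatrix of a nonsingular M-matrix is again one, so the hypotheses on $V$ are preserved. We may thus assume that the last conclusion of Lemma~\ref{l:end} holds.

Let $d=\dim W$, which is the dimension of the $\Q$-span of the functions $x_i$. If $d=0$, then $z_\infty=(\one,0)$ and the claim follows by continuity. Otherwise, number the groups so that $x_1,\dots,x_d$ are linearly independent over $\Q$.

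\medskip
\noindent\emph{Step 1: the closure of the trajectory.}
Let $\mathfrak p\subset\C[s,y]$ be the ideal of polynomials vanishing along the trajectory. It is prime, because the trajectory is real analytic. Its zero set $X\subset\C^{n+m}$ is an irreducible variety containing $z_\infty$.

Let $\partial$ be the derivation of $\C[s,y]$ defined by the vector field \eqref{e:sy}. Then $\partial\mathfrak p\subset\mathfrak p$. It follows that a complex solution of \eqref{e:sy} which starts in $X$ remains in $X$: along it, each element of $\mathfrak p$ is an analytic function of time whose derivatives all vanish initially.

The function field $\K$ of $X$ consists of quotients of polynomials evaluated along the trajectory, and $\partial$ acts on it as $d/dt$. In particular, if $g\in\K$ and $\partial g=0$, then $g\in\C$.

\medskip
\noindent\emph{Step 2: conserved quantities.}
Define the affine map
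\[
\ell(s,y)=BV^{-1}\bigl(y_0-y+P(\one-s)\bigr).
\]
From \eqref{e:sy} we get $\partial\ell=By$ identically on $\C^{n+m}$. Therefore the functions
\[
h_i=\log s_i+\ell_i(s,y),\qquad i=1,\dots,d,
\]
defined near $z_\infty$ with the principal logarithm, are constant along solutions. Their differentials $\omega_i=ds_i/s_i+d\ell_i$ restrict to rational $1$-forms on $X$.

\medskip
\noindent\emph{Step 3: the forms $\omega_1,\dots,\omega_d$ on $X$ are linearly independent over $\K$.}
This is Ax's argument \cite{Ax}, which we give in full. The Lie derivative $\mathcal L$ acts on rational $1$-forms on $X$ by $\mathcal L(f\,dg)=(\partial f)\,dg+f\,d(\partial g)$, and
\[
\mathcal L\omega_i=d\bigl(\partial s_i/s_i+\partial\ell_i\bigr)=0 .
\]
Suppose that there is a nontrivial relation $\sum a_i\omega_i=0$ with $a_i\in\K$. Choose one with the fewest nonzero coefficients, and normalize one coefficient to $1$. Applying $\mathcal L$ gives the shorter relation $\sum(\partial a_i)\omega_i=0$. Hence $\partial a_i=0$, and $a_i\in\C$ for all $i$.

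Let $e_1,\dots,e_l$ be a $\Z$-basis of the additive group generated by the $a_i$. Write $a_i=\sum_k\nu_{ki}e_k$ with $\nu_{ki}\in\Z$, and put $g_k=\prod_{i\le d}s_i^{\nu_{ki}}$. The relation becomes
\begin{equation}\label{e:res}
\sum_ke_k\frac{dg_k}{g_k}=-d\Bigl(\sum_ia_i\ell_i\Bigr).
\end{equation}
The vector $(\nu_{1i})_i$ is nonzero. Along the trajectory, $g_1=\exp(-\sum_i\nu_{1i}x_i)$, where the exponent vanishes at $t=0$ but not identically. So $g_1$ is not constant on $X$.

Let $X^\circ$ be the set of smooth points of $X$ at which all $s_i\ne0$. Any two points of an irreducible variety lie on an irreducible algebraic curve in it \cite[\S6]{Mum}, so $X^\circ$ contains such a curve on which $g_1$ is not constant. Pull \eqref{e:res} back to the smooth projective model of this curve, and take the residue at a zero of $g_1$. An exact form has no residue, so $\sum_ke_k\ord(g_k)=0$, with $\ord(g_1)>0$. This contradicts the independence of the $e_k$ over $\Z$.

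Consequently $\omega_1\wedge\dots\wedge\omega_d$ is nonzero on a nonempty Zariski open subset of $X^\circ$. Such a subset is dense in $X$ for the Euclidean topology. So the restriction of $h=(h_1,\dots,h_d)$ to $X$ is a submersion at points arbitrarily close to $z_\infty$, and
\begin{equation}\label{e:open}
h(X\cap U)\text{ has nonempty interior in }\C^d\text{ for every small neighbourhood }U\text{ of }z_\infty .
\end{equation}

\medskip
\noindent\emph{Step 4: following the nearby solutions to their end.}
Choose $\eta>0$ and a norm on $\C^m$ with $\|e^{tJ_\infty}\|\le e^{-2\eta t}$ for $t\ge0$. Take a small compact neighbourhood $U_0$ of $z_\infty$ on which $h$ is defined and $\|J(s)-J_\infty\|\le\eta$.

For $\nu\in\Lambda$, the identity $\prod_is_i^{\nu_i}=1$ holds along the trajectory and hence on $X\cap U_0$. Thus $\nu\cdot\log s\in2\pi\mathrm i\Z$ on $X\cap U_0$, and its value at $z_\infty$ is $0$. Applying this to a basis of $\Lambda$ and shrinking $U_0$, we obtain $\log s\in W$ on $X\cap U_0$.

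While a complex solution remains in $U_0$, Gronwall's inequality gives $\|y(t)\|\le e^{-\eta t}\|y(0)\|$, and $|s'|$ is at most a constant times $\|y\|$. So there is a neighbourhood $U$ of $z_\infty$ such that each solution starting in $U$ remains in $U_0$ and converges to a point with $y=0$. If it starts at $z\in X\cap U$, its limit lies in $X\cap U_0$. The limit is thus $(e^\xi,0)$ with $\xi\in W$ the principal logarithm, and $h(z)=G(\xi)$, where
\[
G:W\to\C^d,\qquad G(\xi)=\bigl(\xi_i+\ell_i(e^\xi,0)\bigr)_{i\le d}.
\]
Let $Z=\{\xi\in W:F(e^\xi,0)=0\}$. Since $F$ vanishes on $X$, we have shown that $G(Z)\supset h(X\cap U)$. If $Z\neq W$, then $Z$ has measure zero in $W$, being the zero set of a nonzero entire function. As $G$ is smooth and $\dim W=d$, the set $G(Z)$ then has measure zero in $\C^d$. This contradicts \eqref{e:open}, so $Z=W$.
\end{proof}

An \emph{exponential polynomial} is a finite linear combination of functions $t^ke^{\mu t}$ with $k\ge0$ an integer and $\mu\in\C$. The functions $f_i$ and $A_{ij}$ are of this kind.

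\begin{proposition}\label{p:indep}
Let $u_1,\dots,u_q$ be the distinct nonconstant functions among $s_1,\dots,s_n$. If $g,K_1,\dots,K_q$ are exponential polynomials and
\[
g+\sum_{a=1}^qK_a*u_a'=0\quad\text{on }[0,T],
\]
then $g=K_1=\dots=K_q=0$.
\end{proposition}

\begin{proof}
It suffices to show that all $K_a$ vanish, so suppose not. Write $\partial=d/dt$, and choose a nonzero polynomial $Q$ such that $Q(\partial)$ annihilates $g$ and all $K_a$. Let $\widehat K_a(\zeta)$ be the Laplace transform of $K_a$. Compare the formulas
\[
\partial^k(K*v)=\sum_{j<k}K^{(j)}(0)\,\partial^{k-1-j}v+K^{(k)}*v,\qquad
\zeta^k\widehat K=\sum_{j<k}K^{(j)}(0)\,\zeta^{k-1-j}+\widehat{K^{(k)}} .
\]
They show that $Q\widehat K_a$ is a polynomial and that $Q(\partial)(K_a*v)=(Q\widehat K_a)(\partial)v$. Write $\zeta Q(\zeta)\widehat K_a(\zeta)=\zeta^lU_a(\zeta)$, where the $U_a$ are polynomials and $U_a(0)\ne0$ for at least one $a$. Applying $Q(\partial)$ to the hypothesis gives
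\[
\partial^l\sum_aU_a(\partial)u_a=0
\]
on $[0,T]$, and by analyticity on $[0,\infty)$. So $\sum_aU_a(\partial)u_a$ is a polynomial in $t$.

By \eqref{e:sy}, every derivative of $s_j$ of positive order is a polynomial in $(s,y)$ which vanishes when $y=0$. The trajectory is bounded, so the above polynomial in $t$ is a constant $c$. Moreover, the identity $\sum_aU_a(\partial)u_a-c=0$ is a polynomial relation along the trajectory. Choose $j(a)$ with $u_a=s_{j(a)}$. Proposition~\ref{p:closure} gives
\[
\sum_aU_a(0)\,e^{\xi_{j(a)}}=c\qquad\text{for all }\xi\in W.
\]
The linear forms $\xi_{j(a)}$ are nonzero and pairwise distinct on $W$, because $x(t)\in W$ and the $u_a$ are nonconstant and distinct. Exponentials of distinct linear forms, the zero form included, are linearly independent. Hence $U_a(0)=0$ for every $a$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
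Two models placed side by side form a single system \eqref{e:sy}, with block diagonal $B$, $P$ and $V$. Let $u_1,\dots,u_q$ be the distinct nonconstant functions $s_j$ of this joint system. We identify each class of either model with its function $u_c$.

Let $i$ be an index of either model, the index $0$ included. Let $K_{ic}$ be the sum of the $A_{ij}$ over the groups $j$ of that model with $s_j=u_c$; an empty sum is zero. Then \eqref{e:renewal} reads $\lambda_i=f_i-\sum_cK_{ic}*u_c'$. For two indices $i,i'$, in the same model or not, Proposition~\ref{p:indep} gives
\begin{equation}\label{e:match}
\lambda_i=\lambda_{i'}\text{ on }[0,T]\quad\Longrightarrow\quad f_i=f_{i'}\ \text{ and }\ K_{ic}=K_{i'c}\text{ for all }c.
\end{equation}
Groups in the same class have the same $\lambda_i=-s_i'/s_i$, so \eqref{e:lump} is well defined.

Assume (i). By \eqref{e:match} for the two indices $0$, the models have the same $f_0$. Moreover, a class with an arrow to $0$ in one model is also a class of the other, with the same kernel. Next let $a$ be any class common to the two models. By \eqref{e:match} for a representative in each, they have the same $f_a$, and every class with an arrow to $a$ in one model is a class of the other, with the same kernel. Induction on the length of a path to $0$ shows that the visible classes are the same and that the reduced forms coincide.

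Assume (ii). Every arrow into $0$ or into a visible class comes from a visible class. Integrating \eqref{e:renewal} therefore gives, for visible $a$ and $x_a=-\log s_a$,
\begin{equation}\label{e:volt}
x_a=1*f_a+\sum_{c\text{ visible}}A_{ac}*(1-e^{-x_c}),\qquad
D-D(0)=1*f_0+\sum_{c\text{ visible}}A_{0c}*(1-e^{-x_c}).
\end{equation}
The kernels are bounded and $1-e^{-x}$ is Lipschitz for $x\ge0$. By Gronwall's inequality, the first system has at most one nonnegative continuous solution. So the two models have the same functions $s_a$ and the same $D-D(0)$ on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:epi}]
(a) Conjugation by $\diag(S(0))$ turns the next generation matrix into $M=(s_i(t)\int_0^\infty A_{ij})_{i,j}$. Let $\bar M=(s_a(t)\int_0^\infty A_{ac})_{a,c}$, indexed by the classes. By \eqref{e:lump}, $(M^k\one)_i=(\bar M^k\one)_a$ for $i\in a$ and all $k$. Both matrices are nonnegative, so their powers have the same $\ell^\infty$ operator norms. Hence they have the same spectral radius, and $\bar M$ is determined by Theorem~\ref{t:main}.

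(b) This is Theorem~\ref{t:main} for one class, together with $\int_0^\infty A_{01}=\phi S(0)$.

(c) Put $N_a=\sum_{j\in a}S_j(0)$, so that $C=\alpha(1-\sum_aN_as_a-D)$. Substitute
\[
s_a=1+1*s_a',\qquad D=D(0)+1*f_0-\sum_a(1*A_{0a})*s_a'
\]
into $C=\tilde C$. Proposition~\ref{p:indep} gives
\[
\alpha N_a-\tilde\alpha\tilde N_a=(\alpha-\tilde\alpha)\int_0^\tau A_{0a}\qquad\text{for all }\tau\ge0 .
\]
Taking $\tau=0$, we get $\alpha N_a=\tilde\alpha\tilde N_a$. Now $\alpha(1-D(0))=C(0)+\sum_a\alpha N_a$ shows that $\alpha=\tilde\alpha$, and so $N_a=\tilde N_a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:net}]
Here $A_{ij}(\tau)=\beta_{ij}S_j(0)e^{-\gamma_j\tau}$ and $A_{0j}(\tau)=\delta_jS_j(0)e^{-\gamma_j\tau}$. By irreducibility, all $I_j(t)$ are positive for $t>0$, and each region is a visible class. The second model must have $n$ visible classes too, so $\tilde n=n$ and its classes are single regions. Equality of the kernels gives the result, since each column of $\beta$ has a nonzero entry.
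\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:erlang}]
The single group is visible, so Theorem~\ref{t:main} determines the rational functions
\[
\widehat A_{01}(\zeta)=\phi S(0)\Bigl(\frac{\sigma}{\zeta+\sigma}\Bigr)^p\Bigl(\frac{\gamma}{\zeta+\gamma}\Bigr)^q,\qquad
\frac{\widehat A_{11}(\zeta)}{\widehat A_{01}(\zeta)}=\frac\beta\phi\cdot\frac{(1+\zeta/\gamma)^q-1}{\zeta}.
\]
The second is a polynomial of degree $q-1$, which gives $q$. The values at $0$ then give $\phi S(0)$ and $\beta S(0)/\gamma$. The poles of the first give the multiset formed by $p$ copies of $\sigma$ and $q$ copies of $\gamma$, and hence $p$.

If $q\ge2$, the ratio of the linear to the constant coefficient of the polynomial is $(q-1)/(2\gamma)$. This gives $\gamma$, and then $\sigma$ if $p\ge1$. If $q=1$ and $p\ge2$, then $\sigma$ is the repeated element of the multiset, and $\gamma$ is what remains. If $q=1$ and $p\le1$, the multiset is $\{\gamma\}$ or $\{\sigma,\gamma\}$.
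\end{proof}

\section{Appendix 2}

Here we prove the results of Section~\ref{s:data}. For $w=(\theta,\theta')$, put $\Delta(w,t)=D_\theta(t)-D_{\theta'}(t)$. This function is real analytic on the open set where the two solutions exist.

The proof of global existence in Lemma~\ref{l:end} uses only that $B$, $P$, $y_0$ and the off-diagonal entries of $-V$ are nonnegative. If $\Theta$ is bounded, these inequalities and a large closed ball define a compact semialgebraic set $\Sigma\supset\Theta$. The function $\Delta$ is then analytic near $\Sigma^2\times[0,\infty)$.

\medskip
\noindent\textbf{1. Proof of Theorem~\ref{t:finite}.}

(a) We follow the dimension count of \cite{Sontag}. If $t_1,\dots,t_{2r+1}$ are not determining, there is $w$ such that $\Delta(w,\cdot)$ vanishes at each $t_i$ to a finite order $k_i\ge1$. For fixed $(k_i)$, the conditions
\[
\partial_t^{k_i-1}\Delta(w,t_i)=0,\qquad\partial_t^{k_i}\Delta(w,t_i)\ne0
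\]
locally express the $t_i$ as smooth functions of $w\in\R^{2r}$. So the exceptional tuples lie in countably many smooth images of open subsets of $\R^{2r}$. These have measure zero in $\R^{2r+1}$.

(b) The set $\{(w,t)\in\Sigma^2\times[0,T]:\Delta(w,t)=0\}$ is compact and semianalytic. The number of connected components of the fibres of such a set under a projection is bounded \cite[Theorem 3.14]{BM}. If $\Delta(w,\cdot)\not\equiv0$, the fibre over $w$ is finite, so its cardinality obeys this bound.

(c) By Frisch's theorem \cite{Frisch}, the ring of germs of real analytic functions along a compact semianalytic set is Noetherian. So, for some $N$, all the germs $\Delta(\cdot,k)$, $k=0,1,2,\dots$, along $\Sigma^2$ lie in the ideal generated by those with $k\le N$. Two models which agree on days $0,\dots,N$ therefore agree on all days. It remains to show that, for $w\in\Theta^2$, the function $\Delta=\Delta(w,\cdot)$ either vanishes identically or has no large zeros.

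Place the two models side by side. If $y_k\equiv0$ and $y_l\not\equiv0$, then $y_k'=0$ forces $J(s(t))_{kl}=0$ for large $t$. So $J_\infty$ is block triangular, and deleting the empty compartments leaves its spectrum real. By Lemma~\ref{l:end}, its eigenvalues are then $-\mu_1,\dots,-\mu_m$, with $0<\mu_1\le\dots\le\mu_m$. The function $\Delta$ is affine in $Y$, and by \eqref{e:balance},
\[
Y'=y_0+P(\one-e^{-BY})-VY .
\]
The Jacobian of this vector field at the equilibrium $Y_\infty$ is $J_\infty$.

Since the eigenvalues lie in an open half-plane, the Poincar\'e--Dulac theorem \cite[\S5]{IY} gives holomorphic coordinates $v$ centred at $Y_\infty$ in which
\[
v_j'=-\mu_jv_j+N_j(v_1,\dots,v_{j-1}).
\]
Here $N_j$ is a polynomial whose monomials $v^\nu$ satisfy $\nu\cdot\mu=\mu_j$. By induction, $v_j(t)$ is a polynomial in $t$ times $e^{-\mu_jt}$. Expand $\Delta$ in a power series in $v$, and collect the finitely many monomials with each value $\rho=\nu\cdot\mu$. For large $t$ we obtain
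\[
\Delta(t)=\sum_\rho Q_\rho(t)e^{-\rho t},
\]
with polynomials $Q_\rho$ and a discrete set of exponents $\rho\ge0$.

If all $Q_\rho$ vanish, then $\Delta\equiv0$. Otherwise, let $\rho_0$ be the least exponent with $Q_{\rho_0}\ne0$. Taylor's formula in $v$, to an order larger than $\rho_0/\mu_1$, gives $\Delta(t)=e^{-\rho_0t}(Q_{\rho_0}(t)+o(1))$. Hence $\Delta(t)\ne0$ for large $t$. \qed

\medskip
\noindent\textbf{2. Proof of Theorem~\ref{t:twelve}.}

We use two forms of Rolle's theorem. First, if $w$ has $k$ zeros on an interval and $a$ is continuous, then $w'+aw$ has at least $k-1$ zeros, as one sees with an integrating factor. Second, a nonzero sum $\sum_jp_j(v)e^{\mu_jv}$, with real polynomials $p_j$ and real $\mu_j$, has fewer than $\sum_j(1+\deg p_j)$ real zeros.

In the SEIRD model, $I'=\sigma E-\gamma I$ and $D'=\phi\gamma I$. The quantities $Se^{\beta D/(\phi\gamma)}$ and $S+E+I+D/\phi$ are constant. It follows that
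\[
D''+\kappa D'=F(D),\qquad F(v)=c_0+c_1v-c_2e^{-\rho v},
\]
where $\kappa=\sigma+\gamma$ and $c_2,\rho>0$. Since $D'>0$ for $t>0$, we can write $D'=g(D)$, with $g>0$ and $gg'+\kappa g=F$.

Let a second model, marked with tildes, agree with the first at twelve times. We work on the open interval between the first and the last common count. The inverse functions of $D$ and $\tilde D$ have derivatives $1/g$ and $1/\tilde g$, so $w=g^2-\tilde g^2$ has at least eleven zeros. Therefore
\[
\frac12w'+\frac{\tilde\kappa}{g+\tilde g}\,w=F-\tilde F-(\kappa-\tilde\kappa)g
\]
has at least ten zeros. If $\kappa=\tilde\kappa$, this forces $F=\tilde F$. Then $w$ solves a homogeneous linear equation and has a zero, so $g=\tilde g$ and $D\equiv\tilde D$.

Suppose that $\kappa\ne\tilde\kappa$, and put $H=(F-\tilde F)/(\kappa-\tilde\kappa)$. Then $g-H$ has at least ten zeros, and
\[
g\,(g-H)'+(\kappa+H')(g-H)=F-(\kappa+H')H
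\]
has at least nine. The right side is a linear combination of the nine functions
\[
1,\quad v,\quad e^{-\rho v},\quad ve^{-\rho v},\quad e^{-\tilde\rho v},\quad ve^{-\tilde\rho v},\quad e^{-2\rho v},\quad e^{-(\rho+\tilde\rho)v},\quad e^{-2\tilde\rho v},
\]
so it vanishes identically. If $H$ is affine, then $F$ is affine, which is false. Otherwise $H$ contains $e^{-\rho^*v}$ with a nonzero coefficient, where $\rho^*=\max(\rho,\tilde\rho)$. Then $HH'$ contains a term $e^{-2\rho^*v}$ which nothing cancels. So the case $\kappa\ne\tilde\kappa$ cannot occur. \qed

\medskip
\noindent\textbf{3. Proof of Corollary~\ref{c:holder}.}

The \L ojasiewicz inequality \cite[Theorem 6.4]{BM} states the following. If $f$ and $g$ are continuous subanalytic functions on a compact subanalytic set, and $g$ vanishes wherever $f$ does, then $|g|\le L|f|^\varepsilon$ for some $L,\varepsilon>0$. Apply it on $\Theta^2$ to
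\[
f=\max_i|\Delta(\cdot,t_i)|,\qquad g=\psi(\theta)-\psi(\theta').
\]
The hypothesis holds by Theorem~\ref{t:main}, because the times are determining. Since $f$ is bounded, we may take $\varepsilon\le1$. The required extension is given by McShane's formula
\[
\Phi(v)=\inf_{\theta\in\Theta}\Bigl(\psi(\theta)+L\max_i|v_i-D_\theta(t_i)|^\varepsilon\Bigr).
\]
\qed

\end{document}
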